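# A Stochastic Maximum Principle for Jump Diffusions with Threshold Drifts and Controlled Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a necessary stochastic maximum principle for multidimensional jump diffusions whose drift is a smooth term plus finitely many discontinuous threshold terms. The control takes values in a closed convex set. It may enter the diffusion coefficient, the jump coefficient and the size of the discontinuities. The coefficients may be random and the jumps may have infinite activity. We assume bounded noise coefficients and finite second and fourth moments of the jumps. Across each threshold, the drift must be bounded and the noise nondegenerate: either Brownian, or of pure jump type with symmetric stable small jumps of index in $(1,2)$.

The adjoint equation contains a local time term, with a multiplier taken from an explicit compact convex set. In general, the variational inequality holds for a weak limit of such adjoint processes. A single multiplier suffices under an additional regularity or monotonicity condition. An example shows that the multiplier can depend on the cost even when the dynamics and the optimal control are fixed. We apply the result to an insurer who controls both reinsurance and threshold payments.

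## 1. Introduction

In stochastic optimal control one chooses an adapted process $\alpha$ to minimise

$$J(\alpha)=\mathbb E\Big[\int_0^T f(t,X_t,\alpha_t)\,dt+g(X_T)\Big],\tag{1.1}$$

where the state starts from $X_0=x_0\in\mathbb R^d$ and solves

$$dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dB_t+\int_{\mathsf E}\gamma(t,X_{t-},\alpha_t,z)\,\tilde N(dz,dt).\tag{1.2}$$

Dynamic programming approaches this problem through the value function. The stochastic maximum principle (SMP) uses an adjoint equation and a condition on the Hamiltonian. For smooth coefficients the SMP is classical, including the case of controlled noise [18, 22]. Its adjoint equation contains $\partial_xb$, and so needs a new interpretation when an intervention switches on at a threshold.

Uncontrolled equations with discontinuous drift are studied in [14] for Brownian noise, in [20] with finite-activity jumps, and in [23] for stable noise. Criens [4] and Du and Wei [7] treat controlled diffusions with measurable coefficients by dynamic programming. The SMP for Lipschitz, nondifferentiable coefficients goes back to Mezerdi [16]; see also [2, 10].

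Three papers on discontinuous drifts are closest to ours. Menoukeu-Pamen and Tangpi [15] allow an uncontrolled, bounded measurable drift term. Bogso, Likibi Pellat, Kuissi Kamdem and Menoukeu Pamen [3] include a product $b_2(x)b_3(t,a)$ with $b_2$ of bounded variation. Their flow results assume that the random factor is Malliavin differentiable and of bounded variation in time. Kameh, Bogso, Menoukeu Pamen and Shu [11] treat a piecewise Lipschitz drift with finite-activity jumps that have exponential moments. In all three papers the state is scalar, and the noise is additive, uncontrolled and has a Brownian part. The authors of [11] leave open the cases of a multidimensional state, a state-dependent diffusion coefficient, and a control that multiplies the discontinuous term.

Theorem 3.1 below treats these three cases and also lets the control act on $\sigma$ and $\gamma$. It applies to convex control sets and to drifts of the form (2.2), under the bounds and nondegeneracy conditions of Assumptions 2.1 and 2.2. The jumps may have infinite activity, and second and fourth moments replace exponential moments. The Brownian part may be absent if the small jumps are symmetric stable of index in $(1,2)$. The optimal control need not be regular in time. The necessary condition [11, Theorem 3.1] is a special case (Remark 3.3).

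With controlled noise, the adjoint equation changes in nature. The local time at a threshold is weighted by the jump of the drift divided by the intensity of the noise across the threshold. An optimal control may switch exactly there, and this ratio then has no single value. We replace it by a multiplier in the convex hull of its essential cluster values, in the spirit of Filippov [9]. Proposition 4.1 shows that this is necessary: for one fixed system and one fixed optimal control, every interior point of the hull is the only possible multiplier for some cost.

We keep the scheme of smoothing and Ekeland's principle used in [16, 15, 11]. The change of variables of [14, 11] is unavailable, because it would have to depend on the control. We use occupation estimates instead, applied to interpolated solutions as in Le Gall [13]. The linear equations are solved by slicing the time interval, as in Delbaen and Tang [5]. Our main step approximates the integrated derivatives of the smoothed drifts, which need not converge, by local time integrals with admissible multipliers. This step adapts the extremal shift rule of Krasovskii and Subbotin [12].

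We do not cover the merely measurable drift terms of [15, 3], and we prove no sufficient condition. The sufficient condition in [11] assumes that the Hamiltonian is convex, hence continuous, in the state. It therefore applies only when the product of the adjoint process and the jump of the drift vanishes.

Section 2 gives the model and the results on the state equation. Section 3 states and proves the maximum principle. Section 4 contains the application and the example, and Section 5 some open questions. The remaining proofs are in the appendices.

## 2. A motivating example and preliminary results

### 2.1. Motivating example and problem formulation

#### 2.1.1. Motivating example

Consider a variant of the surplus model of [11]. An insurer retains a fraction $\alpha_1\in[\underline a,1]$ of its risk, where $\underline a>0$. It pays dividends above a level $\xi>0$ and receives capital below $-\xi$, at a chosen rate $\alpha_2\in[0,\bar a]$. With interest rate $\delta$, premium margin $\pi$ and $\sigma_0>0$, the surplus satisfies

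$$dX_t=\big\{\delta X_t+\pi\alpha_{1,t}-\alpha_{2,t}\operatorname{sgn}(X_t)\mathbf 1_{\{|X_t|>\xi\}}\big\}dt+\sigma_0\alpha_{1,t}\,dB_t-\int_0^\infty\alpha_{1,t}\,z\,\tilde N(dz,dt).\tag{2.1}$$

The control enters the volatility, the jumps and the discontinuous term.

#### 2.1.2. General problem formulation

Let $B$ be a finite-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with intensity $\nu(dz)dt$, where $\nu$ is $\sigma$-finite on a standard Borel space $\mathsf E$, and let $\tilde N$ be its compensated version. We use the augmented filtration $(\mathcal F_t)$ of $B$ and $N$.

Let $\mathbb A$ be a closed convex subset of a Euclidean space. The set $\mathcal A$ of admissible controls consists of the predictable $\mathbb A$-valued processes with $\mathbb E\int_0^T|\alpha_t|^4dt<\infty$. We minimise (1.1) over $\mathcal A$.

**Assumption 2.1.** The drift has the form

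$$b(t,x,a)=b_0(t,x,a)+\sum_{j=1}^M\beta_j(t,x,a)\,h_j(\phi_j(x)),\tag{2.2}$$

where $b_0,\beta_j$ are $\mathbb R^d$-valued. The functions $b_0,\beta_j,\sigma,\gamma,f$ may depend predictably on $(t,\omega)$, and $g$ may be $\mathcal F_T$-measurable. They are jointly measurable and $C^1$ in $(x,a)$. There are $K\ge1$ and $\ell\in L^2(\nu)\cap L^4(\nu)$ such that the following hold for $a\in\mathbb A$.

1. $|b_0|\le K(1+|x|)$. The functions $\beta_j,\sigma$ and the first derivatives of $b_0,\beta_j,\sigma$ are bounded by $K$. The function $\gamma$ and its first derivatives are bounded by $\ell(z)$.
2. $|f|+|\partial_xf|+|\partial_af|\le K(1+|x|^2+|a|^2)$ and $|g|+|\nabla g|\le K(1+|x|^2)$.
3. Each $\phi_j\in C^2(\mathbb R^d)$ has first and second derivatives bounded by $K$. Each $h_j:\mathbb R\to\mathbb R$ is bounded, and
$$h_j(y)=\text{const}+\int_0^yk_j(y')\,dy'+\mu_j((-\infty,y)),$$
with $k_j$ a bounded Borel function and $\mu_j$ a finite nonnegative measure.

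**Assumption 2.2.** For each $j$, one of the following holds.

**(D)** Put $w_j=|\sigma^\top\nabla\phi_j|^2$, and let $S_j$ be the closure of $\{k_j\ne0\}\cup\operatorname{supp}\mu_j$. For some $r_0>0$,

$$w_j\ge1/K\ \text{ if }\operatorname{dist}(\phi_j(x),S_j)\le r_0,\qquad|\nabla\phi_j\cdot b_0|\le K\ \text{ if }\operatorname{dist}(\phi_j(x),\operatorname{supp}\mu_j)\le r_0.$$

**(S)** The space $\mathsf E$ is the disjoint union of a Euclidean unit ball and a set $\mathsf E'$ with $\nu(\mathsf E')<\infty$. On the ball, in polar coordinates $z=re$, we have $\nu(dz)=r^{-1-\iota}dr\,\Sigma(de)$, with $1<\iota<2$ and $\Sigma$ finite and symmetric. The function $\phi_j$ is linear, $\sigma^\top\nabla\phi_j=0$ and $|\nabla\phi_j\cdot b_0|\le K$. On the ball, $\nabla\phi_j\cdot\gamma=c_j(t,x,a)\cdot z$, where $c_j$ is predictable, bounded by $K$ and $K$-Lipschitz in $(x,a)$. Finally,

$$w_j:=W(c_j)\ge1/K,\qquad W(c):=\tfrac12\int|c\cdot e|^\iota\,\Sigma(de).$$

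We use one $r_0$ for all $j$, and set $\iota=2$ if (S) is not used.

**Remark 2.3.** Signs can be absorbed into the $\beta_j$. Hence (2.2) allows any profile of bounded variation and any bounded piecewise Lipschitz profile. Condition (D) requires noise only near the thresholds and only in the normal direction. Model (2.1) satisfies (D) if $\int(z^2+z^4)\nu(dz)<\infty$, with $\phi_1(x)=x$, $\phi_2(x)=-x$, $h_1=h_2=\mathbf 1_{(\xi,\infty)}$ and $-\beta_1=\beta_2=a_2$. Condition (S) allows $\sigma=0$.

### 2.2. The state equation and its local times

Let $\mathcal S^q$ be the space of càdlàg adapted processes with finite norm $\|\sup_t|Z_t|\|_{L^q}$. For controls, $\|\cdot\|_\infty$ is the essential supremum for $dt\otimes\mathbb P$. Convergence in measure refers to $dt\otimes\mathbb P$, and ucp means uniformly in $t$, in probability. Constants $C$ do not depend on $n$.

Fix a smooth probability density $\chi$ supported in $[-1,1]$. For $n>4/r_0$, let $h_j^n,k_j^n,\mu_j^n$ be the convolutions of $h_j,k_j,\mu_j$ with $n\chi(n\,\cdot)$. Define $b_n$ by (2.2) with $h_j^n$ in place of $h_j$, and put $b_\infty=b$. For finite $n$, the drift $b_n$ is Lipschitz. Write $X^{n,\alpha}$ and $J_n$ for the corresponding state and cost.

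Under (D), let $O_j$ and $O_j'$ be the open $r_0/2$-neighbourhoods of $S_j$ and $\operatorname{supp}\mu_j$. Under (S), let $O_j=O_j'=\mathbb R$. Assumptions 2.1 and 2.2 are in force from now on. The next three results are proved in Appendix A.

**Lemma 2.4.** There are $\delta_0,C>0$ with the following property. Let $X,X'$ solve (1.2) with drifts $b_n,b_{n'}$, where $n,n'\le\infty$, and with controls satisfying $\|\alpha-\alpha'\|_\infty\le\delta_0$. For $\lambda\in[0,1]$ put

$$\tau=\inf\{t:|X_t-X'_t|>\delta_0\}\wedge T,\qquad Y=\lambda\phi_j(X)+(1-\lambda)\phi_j(X').$$

Let $m\ge0$ be a Borel function.

(i) If $m$ vanishes outside $O_j$, then $\mathbb E\int_0^\tau m(Y_t)\,dt\le C\|m\|_{L^1}$.

(ii) If $m$ vanishes outside $O'_j$, then for $s<t$,

$$\mathbb E\Big[\int_{s\wedge\tau}^{t\wedge\tau}m(Y_r)\,dr\,\Big|\,\mathcal F_s\Big]\le C(t-s)^{1-1/\iota}\|m\|_{L^1}.$$

Taking $X=X'$ gives these estimates for a single solution, with $\tau=T$.

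**Theorem 2.5.** For every $\alpha\in\mathcal A$, equation (1.2) has a unique strong solution $X^\alpha$. The processes $X^\alpha$ and $X^{n,\alpha}$ are bounded in $\mathcal S^4$, uniformly in $n$ and $\alpha$. Moreover, uniformly over the controls,

$$\|X^{n,\alpha}-X^{\alpha'}\|_{\mathcal S^2}\to0\quad\text{as}\quad n^{-1}+\|\alpha-\alpha'\|_\infty\to0.$$

**Proposition 2.6.** Let $\alpha\in\mathcal A$ and $Y_j=\phi_j(X^\alpha)$. The ucp limit

$$\Lambda_{j,t}=\lim_{n\to\infty}\int_0^t\mu_j^n(Y_{j,s})\,w_j(s,X^\alpha_s,\alpha_s)\,ds\tag{2.3}$$

exists and is continuous and nondecreasing. Under (D), $\Lambda_{j,t}=\int L^y_t(Y_j)\,\mu_j(dy)$, where $L^y$ is the semimartingale local time.

Suppose also that $\|\alpha^n-\alpha\|_\infty\to0$, and put $X^n=X^{n,\alpha^n}$ and $Y^n_j=\phi_j(X^n)$. Then:

(i) $h^n_j(Y^n_j)\to h_j(Y_j)$ and $k^n_j(Y^n_j)\to k_j(Y_j)$ in measure.

(ii) $\Lambda^n_j:=\int_0^\cdot\mu^n_j(Y^n_{j,s})\,w_j(s,X^n_s,\alpha^n_s)\,ds\to\Lambda_j$ ucp.

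(iii) The processes $V=\Lambda^n_j$ and $V=\Lambda_j$ satisfy

$$\mathbb E[V_t-V_s\mid\mathcal F_s]\le C(t-s)^{1-1/\iota},\qquad0\le s\le t\le T.\tag{2.4}$$

## 3. Stochastic maximum principle

### 3.1. Main results

Fix $\hat\alpha\in\mathcal A$, with state $\hat X$ and local times $\Lambda_j$. A hat on a coefficient means evaluation at $(t,\hat X_{t-},\hat\alpha_t)$. Define

$$\rho_j=\frac{\beta_j}{w_j\vee K^{-1}}.$$

This function is bounded and Lipschitz in $(x,a)$, and it equals $\beta_j/w_j$ near the $j$-th threshold.

For a bounded predictable $\mathbb R^d$-valued process $\rho$ and $t>0$, let $\mathcal C_t(\rho)$ be the nonempty compact convex set with support function

$$\mathsf s_t(e)=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{(t-r)^+<u<t}e\cdot\rho_u.\tag{3.1}$$

It is the convex hull of the essential left cluster values of $\rho$ at $t$. It equals $\{\rho_{t-}\}$ when the left limit exists. A *multiplier* is a predictable process $\theta=(\theta_1,\dots,\theta_M)$ with $\theta_{j,t}\in\mathcal C_t(\hat\rho_j)$. Let $\Theta$ be the set of multipliers.

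The Hamiltonian is

$$H(t,x,a,p,q,r)=f+b\cdot p+\operatorname{tr}(\sigma^\top q)+\int_{\mathsf E}\gamma(t,x,a,z)\cdot r(z)\,\nu(dz).$$

We write $\partial_x^\circ$ for the $x$-derivative computed with $k_j$ in place of $h_j'$. The adjoint equation is

$$\begin{aligned}dP_t={}&-\partial_x^\circ\hat H(P_t,Q_t,R_t)\,dt-\sum_j\eta_{j,t}\nabla\phi_j(\hat X_t)\,d\Lambda_{j,t}\\&+Q_t\,dB_t+\int_{\mathsf E}R_t(z)\,\tilde N(dz,dt),\qquad P_T=\nabla g(\hat X_T).\end{aligned}\tag{3.2}$$

A solution has $P\in\mathcal S^2$ and predictable $Q,R,\eta$, and belongs to the Hilbert space $\mathbb H$ with squared norm

$$\mathbb E\int_0^T\big(|P_t|^2+|Q_t|^2+\|R_t\|^2_{L^2(\nu)}\big)dt+\sum_j\mathbb E\int_0^T\eta_{j,t}^2\,d\Lambda_{j,t}.$$

For $\theta\in\Theta$, set

$$A^\theta_t=\int_0^t\partial^\circ_x\hat b\,ds+\sum_j\int_0^t\theta_{j,s}\nabla\phi_j(\hat X_s)^\top d\Lambda_{j,s}.$$

By (2.4) and Lemma B.2, equation (3.2) has exactly one solution with $\eta_{j,t}=\theta_{j,t}\cdot P_{t-}$. Denote it by $\Pi^\theta=(P^\theta,Q^\theta,R^\theta,\eta^\theta)$. Itô's product formula gives

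$$P^\theta_t=\mathbb E\Big[\Phi_{t,T}^\top\nabla g(\hat X_T)+\int_t^T\Phi_{t,s}^\top\,\partial_x\hat f_s\,ds\,\Big|\,\mathcal F_t\Big].\tag{3.3}$$

Here $\Phi_{t,t}=I$ and, with $\sigma^i$ the columns of $\sigma$,

$$d_s\Phi_{t,s}=\Big(dA^\theta_s+\sum_i\partial_x\hat\sigma^i\,dB^i_s+\int_{\mathsf E}\partial_x\hat\gamma\,\tilde N(dz,ds)\Big)\Phi_{t,s-}.$$

Finally, let $\mathcal B=\{\alpha\in\mathcal A:\|\alpha-\hat\alpha\|_\infty\le1\}$.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that $\hat\alpha$ minimises $J$ on $\mathcal B$, as every optimal control does.

(i) There are multipliers $\theta^n\in\Theta$ such that

$$\sup_{\alpha\in\mathcal B}\ \mathbb E\int_0^T\partial_a\hat H(P^{\theta^n}_t,Q^{\theta^n}_t,R^{\theta^n}_t)\cdot(\hat\alpha_t-\alpha_t)\,dt\longrightarrow0.\tag{3.4}$$

(ii) A subsequence of $\Pi^{\theta^n}$ converges weakly in $\mathbb H$ to a solution $(P,Q,R,\eta)$ of (3.2), and $dt\otimes\mathbb P$-a.e.

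$$\partial_a\hat H(P_t,Q_t,R_t)\cdot(a-\hat\alpha_t)\ge0\qquad\text{for all }a\in\mathbb A.\tag{3.5}$$

**Corollary 3.2.** Under the hypotheses of Theorem 3.1, there is a single $\theta\in\Theta$ for which $\Pi^\theta$ satisfies (3.5) in each of the following cases.

(a) Almost surely, each $\hat\rho_j$ has a left limit at $d\Lambda_j$-almost every $t$. Then $\theta_{j,t}=\hat\rho_{j,t-}$ at those times.

(b) $d=1$, $\partial_x\gamma\ge-1$, and $g'$ and $\partial_xf$ are both nonnegative or both nonpositive.

Suppose that the $\rho_j$ are continuous in $t$. Then (a) holds for every control if the $\rho_j$ do not depend on $a$. Under (D), this still allows controlled jumps and a state-dependent diffusion coefficient. If the $\rho_j$ do depend on $a$, then (a) holds whenever $\hat\alpha$ has left limits.

**Remark 3.3.** In [11], $d=1$, $\sigma\neq0$ is constant, $\nu$ is finite, $\gamma=\gamma(z)$ and $b=b_1(x,a)+b_2(x)+b_3(x)$. Up to finitely many values, $b_2$ is a bounded Lipschitz function plus a step function. After moving the jump compensator into $b_0$, Assumption 2.1, condition (D) and Corollary 3.2(a) apply. Progressive controls have predictable versions up to null sets. We obtain (3.5) and (3.3) with

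$$\Phi_{t,s}=\exp\Big\{\int_t^s\partial_x(\hat b_1+\hat b_3)\,du+\frac1{|\sigma|^2}\int_{\mathbb R}(L^y_s-L^y_t)\,b_2'(dy)\Big\}.$$

If $\tilde b_2$ is a primitive of $b_2$, the Meyer–Itô formula shows that the last integral is twice

$$\tilde b_2(\hat X_s)-\tilde b_2(\hat X_t)-\int_t^s\hat b_2\,(\hat b\,du+\sigma\,dB_u)-\int_t^s\!\!\int\big\{\tilde b_2(\hat X_{u-}+\gamma)-\tilde b_2(\hat X_{u-})\big\}N(dz,du).$$

This recovers the necessary condition of [11, Theorem 3.1]. The formula printed there corresponds to $\sigma=1$ and omits the term in $b_2b_3$.

**Proof strategy.** Ekeland's principle gives controls $\alpha^n$ that are almost stationary for $J_n$. We apply it in the norm $\|\cdot\|_\infty$, so that $\alpha^n$ stays close to $\hat\alpha$ even in the thin layers around the thresholds. We then compare the derivative of $J_n$ at $\alpha^n$ with the Hamiltonian gradient for a suitable multiplier. The next two lemmas make this comparison.

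Let $\alpha^n\in\mathcal B$ with $\|\alpha^n-\hat\alpha\|_\infty\to0$, and put $X^n=X^{n,\alpha^n}$. A superscript $n$ on $b,\sigma,\gamma,f,\rho_j$ means evaluation at $(t,X^n_{t-},\alpha^n_t)$, with $b_n$ in place of $b$. Put $A^n=\int_0^\cdot\partial_xb^n\,dt$.

**Lemma 3.4.** Along a subsequence, there are $\theta^n\in\Theta$ with $\|A^n-A^{\theta^n}\|_{\mathcal S^4}\to0$.

For a bounded predictable direction $v$, let $D^n$ solve $D^n_0=0$ and

$$\begin{aligned}dD^n_t={}&dA^n_t\,D^n_t+\partial_ab^nv_t\,dt+\sum_i(\partial_x\sigma^{i,n}D^n_t+\partial_a\sigma^{i,n}v_t)\,dB^i_t\\&+\int_{\mathsf E}(\partial_x\gamma^nD^n_{t-}+\partial_a\gamma^nv_t)\,\tilde N(dz,dt).\end{aligned}\tag{3.6}$$

Define the linear functional

$$I_n(v)=\mathbb E\Big[\nabla g(X^n_T)\cdot D^n_T+\int_0^T(\partial_xf^n\cdot D^n_t+\partial_af^n\cdot v_t)\,dt\Big].$$

**Lemma 3.5.** We have $|I_n(v)|\le C\|v\|_\infty$. Along the subsequence of Lemma 3.4,

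$$\sup_{\|v\|_\infty\le1}\Big|I_n(v)-\mathbb E\int_0^T\partial_a\hat H(P^{\theta^n}_t,Q^{\theta^n}_t,R^{\theta^n}_t)\cdot v_t\,dt\Big|\longrightarrow0.$$

### 3.2. Proof of the main results

*Proof of Theorem 3.1.* (i) The growth conditions and the $\mathcal S^4$ bounds give

$$|J_n(\alpha)-J(\alpha)|\le C\|X^{n,\alpha}-X^\alpha\|_{\mathcal S^2},\qquad\alpha\in\mathcal B.$$

By Theorem 2.5, there are therefore positive $\varepsilon_n\to0$ with $J_n(\hat\alpha)\le\inf_{\mathcal B}J_n+\varepsilon_n^2$.

The space $(\mathcal B,\|\cdot\|_\infty)$ is complete, and $J_n$ is continuous and bounded below on it. Ekeland's principle [8] yields $\alpha^n\in\mathcal B$ such that

$$\|\alpha^n-\hat\alpha\|_\infty\le\varepsilon_n,\qquad J_n(\alpha)\ge J_n(\alpha^n)-\varepsilon_n\|\alpha-\alpha^n\|_\infty\quad(\alpha\in\mathcal B).$$

For fixed $n$, the coefficients of the state equation are $C^1$ with bounded derivatives. By the usual differentiation of a Lipschitz equation, the right derivative of $s\mapsto J_n(\alpha^n+s(\alpha-\alpha^n))$ at $0$ is $I_n(\alpha-\alpha^n)$. Since $\mathcal B$ is convex, $I_n(\alpha-\alpha^n)\ge-2\varepsilon_n$. The first assertion of Lemma 3.5 gives

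$$I_n(\alpha-\hat\alpha)\ge-C\varepsilon_n\qquad\text{for all }\alpha\in\mathcal B.$$

The supremum in (3.4) is nonnegative, so the second assertion of Lemma 3.5 proves (3.4).

(ii) The sequence $\Pi^{\theta^n}$ is bounded in $\mathbb H$. For the first three components this is Lemma B.2, which also bounds $P^{\theta^n}$ in $\mathcal S^2$. For the last component, apply Lemma B.1 with $q=1$ to $|P^{\theta^n}|^2$.

Let $(P,Q,R,\eta)$ be a weak subsequential limit. By Mazur's lemma, it is the strong limit of convex combinations of the $\Pi^{\theta^n}$. These combinations solve (3.2), which is affine in $(P,Q,R,\eta)$. In the integral form of (3.2) on $[t,T]$, every integral converges ucp. Hence the first components converge ucp to a càdlàg version of $P$ that solves (3.2). Fatou's lemma gives $P\in\mathcal S^2$.

Since $\partial_a\hat H$ is affine in $(P,Q,R)$, (3.4) implies

$$\mathbb E\int_0^T\partial_a\hat H(P_t,Q_t,R_t)\cdot(\alpha_t-\hat\alpha_t)\,dt\ge0,\qquad\alpha\in\mathcal B.$$

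Choose $\alpha=\hat\alpha+\mathbf 1_G\,(a-\hat\alpha)/(1+|a-\hat\alpha|)$, with $G$ any predictable set and $a$ in a countable dense subset of $\mathbb A$. This gives (3.5). ∎

*Proof of Corollary 3.2.* In case (a), any two multipliers agree $d\Lambda_j$-a.e. in their $j$-th component. Thus $\Pi^\theta$ does not depend on $\theta$, and it equals the weak limit.

In case (b), $\Phi_{t,\cdot}$ is a stochastic exponential of a process with jumps at least $-1$, so it is nonnegative. If $g',\partial_xf\ge0$, then (3.3) gives $P^\theta\ge0$ for every $\theta$. Write $\mathcal C_t(\hat\rho_j)=[\underline\rho_{j,t},\overline\rho_{j,t}]$. Every $\Pi^\theta$ satisfies

$$P\ge0,\qquad\underline\rho_{j,t}P_{t-}\le\eta_{j,t}\le\overline\rho_{j,t}P_{t-}.$$

These inequalities pass to the convex combinations above, and then $d\Lambda_j\,d\mathbb P$-a.e. to their limit. Let $\theta_{j,t}$ be the projection of $\eta_{j,t}/P_{t-}$ on $\mathcal C_t(\hat\rho_j)$, reading the quotient as $0$ when $P_{t-}=0$. Then $\eta_j=\theta_jP_-$ almost everywhere, so the limit is $\Pi^\theta$. The nonpositive case is the same with reversed inequalities. ∎

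*Proof of Lemma 3.4.* Where $\mu^n_j(\phi_j(x))\neq0$, we have $w_j\ge1/K$ and so $\beta_j=\rho_jw_j$. Therefore

$$A^n_t=\int_0^t\partial^\circ_xb^n\,ds+\sum_j\int_0^t\rho^n_j\,\nabla\phi_j(X^n_s)^\top d\Lambda^n_{j,s},$$

where $\partial_x^\circ b^n$ uses $k^n_j$ in place of $(h^n_j)'$. By Theorem 2.5 and Proposition 2.6(i), $\partial^\circ_xb^n\to\partial^\circ_x\hat b$ boundedly and in measure.

Replacing the $j$-th integrand of the sum by $\hat\rho_j\nabla\phi_j(\hat X)^\top$ causes an error of at most

$$C\Big(\sup_t|X^n_t-\hat X_t|+\|\alpha^n-\hat\alpha\|_\infty\Big)\Lambda^n_{j,T},$$

which tends to zero in probability.

By Proposition 2.6(ii) and Lemma B.3, along a subsequence there are $\theta^n\in\Theta$ such that

$$G^n_j:=\int_0^\cdot\hat\rho_j\,d\Lambda^n_j-\int_0^\cdot\theta^n_j\,d\Lambda_j\to0\quad\text{ucp}.$$

The total variations of the $G^n_j$ are bounded in probability. Approximating the càdlàg path $\nabla\phi_j(\hat X)$ uniformly by step functions, we get $\int_0^\cdot dG^n_j\,\nabla\phi_j(\hat X)^\top\to0$ ucp. Hence $A^n-A^{\theta^n}\to0$ ucp.

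The variation processes of $A^n$ and $A^{\theta^n}$ satisfy (2.4) uniformly in $n$. By Lemma B.1 with $Z=1$, they are bounded in $L^8$. The convergence therefore holds in $\mathcal S^4$. ∎

*Proof of Lemma 3.5.* Let $\|v\|_\infty\le1$. All estimates below are uniform in $v$. Let $\bar D^n$ solve (3.6) with $A^{\theta^n}$ in place of $A^n$ and with the other coefficients replaced by their hatted versions. Lemma B.2 gives

$$\|D^n\|_{\mathcal S^4}+\|\bar D^n\|_{\mathcal S^4}\le C.\tag{3.7}$$

This proves the bound on $I_n$.

Put $G^n=A^n-A^{\theta^n}$. The difference $D^n-\bar D^n$ solves the forward equation of Lemma B.2 with coefficients $A^n,\partial_x\sigma^n,\partial_x\gamma^n$. Its free term is $\int_0^\cdot dG^n\,\bar D^n+U^n$, where

$$\begin{aligned}dU^n_t={}&(\partial_ab^n-\partial_a\hat b)v_t\,dt+\sum_i\big\{(\partial_x\sigma^{i,n}-\partial_x\hat\sigma^i)\bar D^n_t+(\partial_a\sigma^{i,n}-\partial_a\hat\sigma^i)v_t\big\}dB^i_t\\&+\int_{\mathsf E}\big\{(\partial_x\gamma^n-\partial_x\hat\gamma)\bar D^n_{t-}+(\partial_a\gamma^n-\partial_a\hat\gamma)v_t\big\}\tilde N(dz,dt).\end{aligned}$$

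The coefficient differences tend to zero in measure and are bounded by $C$ or by $2\ell$. Dominated convergence, Hölder's inequality and (3.7) give $\|U^n\|_{\mathcal S^2}\to0$.

Since $G^n$ is continuous and of finite variation,

$$\int_0^tdG^n\,\bar D^n=G^n_t\bar D^n_t-\int_0^tG^n\,d\bar D^n.$$

By Lemma B.1 and (3.7), the total variation of the drift part of $\bar D^n$ is bounded in $L^4$. Its martingale part is then bounded in $\mathcal S^4$. The Burkholder–Davis–Gundy and Hölder inequalities bound the right side in $\mathcal S^2$ by $C\|G^n\|_{\mathcal S^4}$. Lemmas 3.4 and B.2 now give $\|D^n-\bar D^n\|_{\mathcal S^2}\to0$.

The derivatives $\nabla g(X^n_T)$, $\partial_xf^n$ and $\partial_af^n$ are bounded in $L^2$ and converge in measure, so they converge in $L^{4/3}$. Together with (3.7), this yields

$$I_n(v)=\mathbb E\Big[\nabla g(\hat X_T)\cdot\bar D^n_T+\int_0^T(\partial_x\hat f\cdot\bar D^n_t+\partial_a\hat f\cdot v_t)\,dt\Big]+o(1).$$

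Apply Itô's formula to $P^{\theta^n}\cdot\bar D^n$. The terms in $dA^{\theta^n}$, $\partial_x\hat\sigma$ and $\partial_x\hat\gamma$ cancel in the drift. The local martingales are martingales, because both factors and their martingale parts are in $\mathcal S^2$. The expectation above thus equals $\mathbb E\int_0^T\partial_a\hat H(P^{\theta^n},Q^{\theta^n},R^{\theta^n})\cdot v\,dt$. ∎

## 4. Application

### 4.1. Reinsurance with controlled threshold payments

Consider (2.1) with cost $\mathbb E[X_T^2]$ and $\int(z^2+z^4)\nu(dz)<\infty$. Let $\hat\alpha$ be optimal. Here $\Lambda_1$ and $\Lambda_2$ are the local times of $\hat X$ and $-\hat X$ at $\xi$. A multiplier satisfies

$$-\theta_{1,t},\ \theta_{2,t}\in\mathcal C_t\Big(\frac{\hat\alpha_2}{\sigma_0^2\hat\alpha_1^2}\Big),$$

and (3.3) becomes

$$P^\theta_t=2\,\mathbb E\Big[\hat X_T\exp\Big\{\delta(T-t)+\int_t^T\theta_1\,d\Lambda_1-\int_t^T\theta_2\,d\Lambda_2\Big\}\,\Big|\,\mathcal F_t\Big].$$

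For the weak limit $(P,Q,R)$ of Theorem 3.1, inequality (3.5) gives two rules, valid almost everywhere.

- On $\{|\hat X|>\xi\}$, the payment rate is $\bar a$ if $P\hat X>0$, and $0$ if $P\hat X<0$.
- The retention is $1$ if $\pi P+\sigma_0Q-\int zR(z)\nu(dz)$ is negative, and $\underline a$ if it is positive.

If $\hat\alpha$ has left limits, the multiplier is explicit by Corollary 3.2(a).

### 4.2. The multiplier can depend on the cost

Take no jumps, $\mathbb A=[1/2,3]$ and

$$dX_t=\mathbf 1_{\{X_t>0\}}dt+\alpha_t\,dB_t,\qquad X_0=0.$$

Let $\hat X$ solve this equation with the feedback $\hat\alpha_t=1+\mathbf 1_{\{\hat X_t>0\}}$. It has a unique strong solution by Nakao's theorem [17], since the drift is bounded and the diffusion coefficient has bounded variation and is bounded away from zero. The ratio $\hat\rho=\hat\alpha^{-2}$ takes only the values $1/4$ and $1$, and $\Lambda=L^0(\hat X)$.

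Fix $\vartheta\in(1/4,1)$ and put $g(x)=x+\vartheta(x^-)^2$. Choose a $C^1$ function $f=f(a)$ with $f(a)\ge\max(-1,-\vartheta a^2)$, and with equality near $a=1$ and $a=2$. This is possible because the corner of the maximum in $\mathbb A$ lies in $(1,2)$. Assumption 2.1 and condition (D) hold.

**Proposition 4.1.** For every $\vartheta\in(1/4,1)$, the control $\hat\alpha$ is optimal. Every solution of (3.2) that satisfies (3.5) has $P=g'(\hat X)$ and $\eta=\vartheta P=\vartheta$, $d\Lambda\,d\mathbb P$-a.e.

*Proof.* The state spends no time at $0$. Itô's formula therefore gives, for every control,

$$J(\alpha)=\mathbb E\int_0^T\Big\{\mathbf 1_{\{X_t>0\}}\big(1+f(\alpha_t)\big)+\mathbf 1_{\{X_t<0\}}\big(\vartheta\alpha_t^2+f(\alpha_t)\big)\Big\}dt\ge0.$$

Equality holds for $\hat\alpha$, so $\hat\alpha$ is optimal.

Since $\hat\alpha$ takes values in the interior of $\mathbb A$, (3.5) forces $Q=-f'(\hat\alpha)=2\vartheta\mathbf 1_{\{\hat X\le0\}}$. Tanaka's formula for $g'(x)=1-2\vartheta x^-$ gives

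$$dg'(\hat X_t)=Q_t\,dB_t-\vartheta\,d\Lambda_t.$$

Subtracting this from (3.2), we obtain

$$P_t-g'(\hat X_t)=\int_t^T(\eta_s-\vartheta)\,d\Lambda_s.$$

For almost every $t$, we have $\hat X_t\ne0$ almost surely. Until its next zero, $\hat X$ is a Brownian motion with constant coefficients. Given $\mathcal F_t$, it thus avoids $0$ on $[t,T]$ with positive probability, and the right side vanishes on that event. The left side is $\mathcal F_t$-measurable, so it is zero almost surely. By continuity $P=g'(\hat X)$, and then $\eta=\vartheta$ almost everywhere. Finally, $P=g'(0)=1$ on the support of $d\Lambda$. ∎

The dynamics and the pair $(\hat X,\hat\alpha)$ do not depend on $\vartheta$. Hence no multiplier computed from them alone can serve for all costs. In this example the interval $[1/4,1]$ cannot be replaced by any smaller closed set.

## 5. Concluding remarks

Under Assumptions 2.1 and 2.2, a discontinuity of the drift contributes a term to the adjoint equation that is normal to the threshold and driven by local time. When the control acts on the noise across the threshold, the weight of this term is in general a multiplier that the dynamics do not determine.

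Two questions remain open. We do not know whether a single multiplier always gives (3.5) outside the cases of Corollary 3.2. We also do not treat nonconvex control sets, for which controlled noise would call for a second-order adjoint equation as in [18].

## Appendix A. Proof of the preliminary results

Let $X$ solve (1.2) with drift $b_n$, $n\le\infty$. The Gronwall, Burkholder–Davis–Gundy and Kunita inequalities give $\|X\|_{\mathcal S^4}\le C$, uniformly in $n$ and in the control. By Itô's formula, $Y=\phi_j(X)$ satisfies

$$dY_t=u_t\,dt+\varsigma_t\cdot dB_t+\int_{\mathsf E}\zeta_t(z)\,\tilde N(dz,dt),\tag{A.1}$$

where $\varsigma=\sigma^\top\nabla\phi_j$, $\zeta=\phi_j(X_-+\gamma)-\phi_j(X_-)$ and

$$u=\nabla\phi_j\cdot b_n+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2\phi_j)+\int_{\mathsf E}(\zeta-\nabla\phi_j\cdot\gamma)\,d\nu.$$

Thus $|\varsigma|\le C$, $|\zeta|\le K\ell$ and $|u-\nabla\phi_j\cdot b_0|\le C$.

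*Proof of Lemma 2.4.* The interpolated process $Y$ satisfies (A.1) with interpolated coefficients. After integration over an event $G\in\mathcal F_s$, each assertion compares a measure with Lebesgue measure on an open set. It is therefore enough to consider smooth $m$ with compact support in that set. Time integrals in this proof run over $[s\wedge\tau,t\wedge\tau]$.

*Case (D).* Choose $\delta_0$ so small that, before $\tau$, the process $Y$ is within $r_0/4$ of both $\phi_j(X)$ and $\phi_j(X')$. Since $\sigma^\top\nabla\phi_j$ is Lipschitz, we can also ensure that $|\varsigma|^2\ge1/(2K)$ before $\tau$ whenever $Y\in O_j$.

For $0<r\le r_0/4$, put

$$\psi_r(y)=-\frac{((r-|y|)^+)^2}{4r},\qquad F=\psi_r*m.$$

The distribution $\psi_r''$ is the unit mass at $0$ minus $(2r)^{-1}\mathbf 1_{(-r,r)}$. Hence

$$|F|\le r\|m\|_{L^1},\qquad|F'|\le\|m\|_{L^1},\qquad F''\ge m-\frac{\|m\|_{L^1}}{2r}.$$

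In particular, $F(y+\zeta)-F(y)-F'(y)\zeta\ge-\|m\|_{L^1}\zeta^2/(4r)$. Itô's formula gives

$$\mathbb E\Big[\int m(Y)|\varsigma|^2\,\Big|\,\mathcal F_s\Big]\le C\|m\|_{L^1}\Big(r+\frac{t-s}r+\mathbb E\Big[\int|u|\,\mathbf 1_{\{F'(Y)\ne0\}}\,\Big|\,\mathcal F_s\Big]\Big).$$

For (i), take $s=0$, $t=T$ and $r=r_0/4$, and bound $\mathbb E\int|u|$ by the moment estimate.

For (ii), $F'(Y)\ne0$ implies that $\phi_j(X)$ and $\phi_j(X')$ are within $r_0$ of $\operatorname{supp}\mu_j$, so that $|u|\le C$. The choice $r=\frac{r_0}4\sqrt{(t-s)/T}$ gives the bound $C\sqrt{t-s}\,\|m\|_{L^1}$, which implies (ii).

*Case (S).* Now $u$ is bounded, $\varsigma=0$, and $\zeta=c\cdot z$ on the ball, where $c$ is the interpolated coefficient. For small $\delta_0$, we have $W(c)\ge1/(2K)$ before $\tau$. Define

$$\mathcal LF(y)=\int_0^\infty\{F(y+r)+F(y-r)-2F(y)\}\,r^{-1-\iota}dr.$$

For $F\in C_b^2$, symmetry and scaling show that the drift of $F(Y)$ is

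$$\tilde uF'(Y)+W(c)\,\mathcal LF(Y)+\mathcal E_F.\tag{A.2}$$

Here $\tilde u=u-\int_{\mathsf E'}\zeta\,d\nu$ is bounded, and

$$\mathcal E_F=\int_{\mathsf E'}\{F(Y+\zeta)-F(Y)\}\,d\nu-\int_1^\infty\!\!\int\{F(Y+rc\cdot e)-F(Y)\}\,\Sigma(de)\,\frac{dr}{r^{1+\iota}}$$

satisfies $|\mathcal E_F|\le C\sup|F|$.

The operator $\mathcal L$ generates a symmetric stable process. Its density is $p_t(y)=t^{-1/\iota}p_1(t^{-1/\iota}y)$, where $p_1$ is bounded and $p_1'\in L^1\cap L^\infty$. By scaling, the resolvent kernel $\Gamma_\kappa=\int_0^\infty e^{-\kappa t}p_t\,dt$ satisfies

$$\sup\Gamma_\kappa+\|\Gamma_\kappa'\|_{L^1}\le C\kappa^{1/\iota-1},\qquad\Gamma_1'\in L^p\ \text{ if }\ 2-\iota<1/p\le1.\tag{A.3}$$

Take $\kappa=1/(t-s)$ and $F=\Gamma_\kappa*m$. Then $\mathcal LF=\kappa F-m$ and $|F'|\le|\Gamma'_\kappa|*m$. For $G\in\mathcal F_s$, set

$$U=\sup_{y\in\mathbb R}\mathbb E\Big[\mathbf 1_G\int m(Y-y)\Big]<\infty.$$

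Apply (A.2) to $F(\cdot-y)$, use (A.3), and take the supremum over $y$. This gives

$$U\le C(t-s)^{1-1/\iota}\big(\mathbb P(G)\|m\|_{L^1}+U\big).$$

For small $t-s$ the last term can be absorbed, which proves (ii) on short intervals. Summing over finitely many such intervals proves (ii) in general, and (i) follows. ∎

*Proof of Theorem 2.5.* Let $X,X',\tau$ be as in Lemma 2.4, with $n$ finite and $n\le n'\le\infty$. Put $Z=X-X'$ and $\varepsilon=n^{-1}+\|\alpha-\alpha'\|_\infty^2$, and write $Y^\lambda_j$ for the interpolated processes. Then

$$|h^n_j(\phi_j(X))-h^n_j(\phi_j(X'))|\le C|Z|\Big(1+\int_0^1\mu^n_j(Y^\lambda_j)\,d\lambda\Big).$$

Also $|h^n_j-h^{n'}_j|\le C/n+m_n$, where $m_n$ is uniformly bounded, vanishes outside $O_j$, and has $\|m_n\|_{L^1}\le C/n$. By Lemma 2.4(i), the error $e_t=(b_n-b_{n'})(t,X'_t,\alpha'_t)$ satisfies $\mathbb E\int_0^T|e_t|^2dt\le C/n$.

For a large constant $C_1$, define

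$$V_t=C_1\int_0^{t\wedge\tau}\Big(1+\sum_j\int_0^1\mu^n_j(Y^\lambda_{j,s})\,d\lambda\Big)ds.$$

Lemma 2.4(i) gives $\mathbb EV_T\le C$. Up to $\tau$, Itô's formula shows that the drift of $e^{-V}|Z|^2$ is at most $C(|e|^2+|\alpha-\alpha'|^2)$. By localisation and Fatou's lemma,

$$\mathbb E\big[e^{-V_{\tau'}}|Z_{\tau'}|^2\big]\le C\varepsilon\qquad\text{for every stopping time }\tau'\le\tau.$$

Take $\tau'=\inf\{t:|Z_t|>r\}\wedge T$ with $0<r\le\delta_0$. For every $\kappa>0$, we obtain

$$\mathbb P\Big(\sup_t|Z_t|>r\Big)\le\frac C\kappa+\frac{C\varepsilon e^\kappa}{r^2}.$$

With the $\mathcal S^4$ bound, this shows that $\|Z\|_{\mathcal S^2}\to0$ uniformly as $\varepsilon\to0$.

In particular, $X^{n,\alpha}$ is Cauchy in $\mathcal S^2$. Call its limit $X$. Lemma 2.4(i) passes to $\phi_j(X)$, first for continuous $m$ and then for Borel $m$. Thus $\phi_j(X)$ spends no time at the atoms of $\mu_j$, which are the only discontinuities of $h_j$. It follows that $h^n_j(\phi_j(X^{n,\alpha}))\to h_j(\phi_j(X))$ in measure, and so $X$ solves (1.2).

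The estimate with $n'=\infty$ shows that every solution is the limit of $X^{n,\alpha}$. This proves uniqueness, and the same estimate gives the stability assertion. ∎

*Proof of Proposition 2.6.* We drop the index $j$. By Theorem 2.5, $Y^n\to Y$ in $\mathcal S^2$. The convergence of $h^n(Y^n)$ follows as in the preceding proof.

If $m_n\to m$ in $L^1(\mathbb R)$ and all these functions vanish outside $O$, then

$$m_n(Y^n)\to m(Y)\quad\text{in }L^1(dt\otimes\mathbb P).\tag{A.4}$$

To see this, approximate $m$ in $L^1$ by a function in $C_c(O)$ and bound the errors by Lemma 2.4(i). Apply (A.4) to the restrictions of $k^n$ and $k$ to $[-r,r]$, and let $r\to\infty$ using the moment bound. This completes (i).

By dominated convergence, the coefficients $u^n,\varsigma^n,\zeta^n$ of $Y^n$ in (A.1) converge in $L^2$ to the coefficients $u,\varsigma,\zeta$ of $Y$. We now show that $\Lambda^n$ converges ucp to a process that depends only on $\alpha$. The same argument with $(X^\alpha,\alpha)$ in place of $(X^n,\alpha^n)$ identifies this process with the limit (2.3).

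*Case (D).* Let $F(y)=\int_0^y\mu((-\infty,y'))\,dy'$, and let $F_n$ be its mollification. These functions are convex and uniformly Lipschitz, and $F_n\to F$ uniformly. With $F'$ the left derivative, the Meyer–Itô formula [19, Theorem IV.70] reads

$$\frac12\int L^y_t(Y)\,\mu(dy)=F(Y_t)-F(Y_0)-\int_0^tF'(Y_-)\,dY-\int_0^t\!\!\int_{\mathsf E}\mathcal R\,N(dz,ds),$$

where $\mathcal R=F(Y_-+\zeta)-F(Y_-)-F'(Y_-)\zeta$. The same identity for $(F_n,Y^n,\mathcal R^n)$ has left side $\Lambda^n_t/2$.

Since $Y$ spends no time at the atoms of $\mu$, we have $F_n'(Y^n)\to F'(Y)$ boundedly and in measure. So the first three terms on the right converge ucp. For each fixed $z$, we also have $\mathcal R^n\to\mathcal R$ in $L^1(dt\otimes\mathbb P)$.

To integrate in $z$, observe that

$$0\le\mathcal R^n\le m_{n,z}(Y^n_-),\qquad m_{n,z}(y)=\int\big(K\ell(z)-|y-y'|\big)^+\mu^n(y')\,dy',$$

and that $\|m_{n,z}\|_{L^1}\le C\ell(z)^2$. If $K\ell(z)\le r_0/4$, then $m_{n,z}$ vanishes outside $O$ and Lemma 2.4(i) applies. Otherwise $\mathcal R^n\le C\ell(z)\le C'\ell(z)^2$. In both cases

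$$\mathbb E\int_0^T\mathcal R^n\,dt\le C\ell(z)^2,$$

and the same bound holds for $\mathcal R$. Dominated convergence in $z$ shows that the last term converges ucp as well. Hence $\Lambda^n\to\int L^y(Y)\,\mu(dy)$.

*Case (S).* Let $F=\Gamma_1*\mu$ and $F_n=\Gamma_1*\mu^n$. By (A.3), $F_n\to F$ uniformly and $F_n'\to F'$ in $L^1$. Since $\mathcal LF_n=F_n-\mu^n$, (A.2) gives a Tanaka formula (compare [21]):

$$\begin{aligned}\Lambda^n_t={}&F_n(Y_0)-F_n(Y^n_t)+\int_0^t\big\{\tilde u^nF_n'(Y^n)+W(c^n)F_n(Y^n)+\mathcal E^n_{F_n}\big\}ds\\&+\int_0^t\!\!\int_{\mathsf E}\big\{F_n(Y^n_-+\zeta^n)-F_n(Y^n_-)\big\}\tilde N(dz,ds).\end{aligned}$$

The first line converges ucp, by (A.4) for $F_n'$ and by bounded convergence for the other terms. For each fixed $z$, the integrand in the second line is uniformly bounded and converges in $L^2(dt\otimes\mathbb P)$. As $\nu(\mathsf E')<\infty$, it remains to dominate it on the ball.

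Since $1<\iota<2$, we can choose $p\in(1,2)$ with $2-\iota<1/p<(3-\iota)/2$. Lemma 2.4(i), Young's convolution inequality and (A.3) give

$$\mathbb E\int_0^T|F_n(Y^n+c^n\cdot z)-F_n(Y^n)|^2dt\le C\big\||F_n'|*\mathbf 1_{[-K|z|,K|z|]}\big\|_{L^2}^2\le C|z|^{3-2/p}.$$

This is $\nu$-integrable on the ball because $3-2/p>\iota$. So the stochastic integrals converge in $\mathcal S^2$, and (ii) follows.

In both cases $\Lambda$ is continuous and nondecreasing, as a uniform limit of such processes. Finally, Lemma 2.4(ii) with $m=\mu^n$ gives (2.4) for $\Lambda^n$. The conditional Fatou lemma gives it for $\Lambda$. ∎

## Appendix B. Auxiliary results

**Lemma B.1.** Let $V$ be a continuous, adapted, nondecreasing process with $V_0=0$ that satisfies (2.4). For $q\ge1$ and every càdlàg adapted $Z$,

$$\Big\|\int_s^t|Z|\,dV\Big\|_{L^q}\le Cq\,(t-s)^{1-1/\iota}\Big\|\sup_{[s,t]}|Z|\Big\|_{L^q}.$$

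*Proof.* We use Garsia's lemma [6, Chapter VI]. Let $I$ be continuous, adapted and nondecreasing on $[s,t]$, with $I_s=0$. If $\mathbb E[I_t-I_\tau|\mathcal F_\tau]\le\mathbb E[\Xi|\mathcal F_\tau]$ for all stopping times $\tau\in[s,t]$, the lemma states that $\|I_t\|_{L^q}\le q\|\Xi\|_{L^q}$.

Put $Z^*_r=\sup_{[s,r]}|Z|$ and $I_r=\int_s^rZ^*dV$. Integration by parts gives

$$I_t-I_\tau=Z^*_\tau(V_t-V_\tau)+\int_{(\tau,t]}(V_t-V_r)\,dZ^*_r.$$

By (2.4) and right continuity, the optional projection of $V_t-V_\cdot$ is at most $C(t-s)^{1-1/\iota}$ on $[s,t]$. So Garsia's lemma applies with $\Xi=C(t-s)^{1-1/\iota}Z^*_t$. ∎

**Lemma B.2.** Let $A$ be a continuous adapted matrix process whose variation satisfies (2.4). Let $\mathsf c^i$ and $\mathsf e(z)$ be predictable matrix processes, bounded by $K$ and $\ell(z)$ respectively.

(i) For $q\in\{2,4\}$ and $U\in\mathcal S^q$, the equation

$$D=U+\int_0^\cdot\Big(dA+\sum_i\mathsf c^i\,dB^i+\int_{\mathsf E}\mathsf e\,\tilde N(dz,ds)\Big)D_-$$

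has a unique solution in $\mathcal S^q$, and $\|D\|_{\mathcal S^q}\le C\|U\|_{\mathcal S^q}$.

(ii) For $\Xi\in L^2(\mathcal F_T)$ and predictable $\varphi\in L^2(dt\otimes\mathbb P)$, the equation

$$dP=-(dA)^\top P-\Big(\varphi+\sum_i(\mathsf c^i)^\top Q^i+\int_{\mathsf E}\mathsf e^\top R\,d\nu\Big)dt+Q\,dB+\int_{\mathsf E}R\,\tilde N(dz,dt),\qquad P_T=\Xi,$$

has a unique solution with $P\in\mathcal S^2$ and $Q,R$ square integrable. Their norms are at most $C(\|\Xi\|_{L^2}+\|\varphi\|_{L^2})$.

The constants depend on $A$ only through the constant in (2.4).

*Proof.* Work on an interval of length $r\le1$.

For (i), Lemma B.1 and the Burkholder–Davis–Gundy and Kunita inequalities bound the norm of the integral operator on $\mathcal S^q$ by $C(r^{1-1/\iota}+r^{1/4})$.

For (ii), insert a given triple in the finite variation terms and define a new triple by martingale representation. The norm of the new triple is controlled by the $L^2$ norms of the terminal value and of the total variation of those terms. By Lemma B.1, this map has Lipschitz constant at most $C(r^{1-1/\iota}+r^{1/2})$.

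Both maps are contractions for small $r$. Iterating over finitely many intervals proves the lemma. ∎

**Lemma B.3.** Let $\rho$ be a bounded predictable $\mathbb R^d$-valued process. Let $\Lambda^n$ be absolutely continuous, adapted and nondecreasing, with $\Lambda^n_0=0$, and suppose that $\Lambda^n\to\Lambda$ ucp. Along a subsequence, there are predictable processes $\theta^n$ with $\theta^n_t\in\mathcal C_t(\rho)$ such that

$$\int_0^\cdot\rho\,d\Lambda^n-\int_0^\cdot\theta^n\,d\Lambda\to0\quad\text{ucp}.$$

*Proof.* Pass to a subsequence along which $\Lambda^n\to\Lambda$ uniformly, almost surely. Let $|\rho|\le c$.

The function $\mathsf s_t(e)$ in (3.1) is sublinear and $c$-Lipschitz in $e$. It is predictable. Indeed, the essential supremum in (3.1) is the limit, as $p\to\infty$, of the continuous adapted processes

$$\Big(\int_{(t-r)^+}^t(e\cdot\rho_u+c|e|)^p\,du\Big)^{1/p}-c|e|.$$

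By the measurable maximum theorem [1, Chapter 18], a linear function with predictable coefficients therefore has a predictable maximiser over $\mathcal C_t(\rho)$.

*Step 1.* We claim that, for fixed $s<t$, almost surely

$$\epsilon_n(s,t):=\sup_{|e|\le1}\Big(e\cdot\int_s^t\rho\,d\Lambda^n-\int_s^t\mathsf s_u(e)\,d\Lambda_u\Big)\to0.\tag{B.1}$$

Fix a sample path and a vector $e$. Define $\bar{\mathsf s}_u$ as in (3.1), but with two-sided neighbourhoods of $u$. This function is bounded and upper semicontinuous, and $e\cdot\rho_u\le\bar{\mathsf s}_u$ for Lebesgue-almost every $u$. The measures $d\Lambda^n$ are absolutely continuous and converge weakly to $d\Lambda$ on $[s,t]$. Hence

$$\limsup_n\int_s^te\cdot\rho\,d\Lambda^n\le\int_s^t\bar{\mathsf s}_u\,d\Lambda_u.$$

Suppose that $\mathsf s_u(e)<q<\bar{\mathsf s}_u$ with $q$ rational. Then $\bar{\mathsf s}\le q$ on some interval $(u-r,u)$. For each $q$, such points $u$ are thus isolated from the left, so there are countably many. Since $\Lambda$ is continuous, $\bar{\mathsf s}_u=\mathsf s_u(e)$ for $d\Lambda$-almost every $u$.

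The expression in brackets in (B.1) therefore has nonpositive upper limit for each $e$. It is Lipschitz in $e$, uniformly in $n$, and vanishes at $e=0$. Compactness of the unit ball proves (B.1).

*Step 2.* Fix an integer $p$ and put $t_i=iT/p$. We construct $\theta=\theta^{n,p}$ and

$$G=\int_0^\cdot\rho\,d\Lambda^n-\int_0^\cdot\theta\,d\Lambda$$

recursively. On $(t_i,t_{i+1}]$, choose a predictable $\theta_u\in\mathcal C_u(\rho)$ with $G_{t_i}\cdot\theta_u=\mathsf s_u(G_{t_i})$. By the definition of $\epsilon_n$,

$$G_{t_i}\cdot(G_{t_{i+1}}-G_{t_i})\le|G_{t_i}|\,\epsilon_n(t_i,t_{i+1}).$$

Put $U^n=c(\Lambda^n+\Lambda)$ and $\omega_{n,p}=\max_i(U^n_{t_{i+1}}-U^n_{t_i})$. The increments of $G$ are bounded by those of $U^n$. Expanding $|G_{t_{i+1}}|^2$ and summing over $i$, we get

$$\sup_t|G_t|\le\omega_{n,p}+\Big(2U^n_T\sum_i\epsilon_n(t_i,t_{i+1})+U^n_T\,\omega_{n,p}\Big)^{1/2}.$$

Let $n\to\infty$ and then $p\to\infty$. By (B.1) and the uniform continuity of $\Lambda$,

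$$\lim_{p\to\infty}\limsup_{n\to\infty}\mathbb E\Big[1\wedge\sup_t|G_t|\Big]=0.$$

A diagonal choice $p=p(n)$ completes the proof. ∎
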